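# The Hodges–Lehmann estimator in a location mixture model: A short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hunter et al. (2007) introduced a plug-in estimator for the locations and the mixing probability in a mixture of two shifts of an unknown symmetric distribution. Balabdaoui (2017) established its asymptotic normality using empirical process theory. We give a short, self-contained proof of that theorem. The criterion is treated as an $L_2$ norm, so that the rate follows from the triangle inequality and the limit from Pythagoras' theorem. The only limit theorem used is the central limit theorem in $\mathbb R^3$. As in the original result, the true locations must be distinct and the mixing probability must differ from $0$, $1/2$ and $1$. The symmetric density need only be square integrable with a finite first moment, which is less than was assumed before. We also obtain an explicit, bounded influence function.

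## 1. Introduction

### 1.1. Background

Let $X_1,\dots,X_n$ be independent with distribution function

$$F(x)=\pi^0G(x-\mu_1^0)+(1-\pi^0)G(x-\mu_2^0),\tag{1.1}$$

where $G$ is unknown and has an even density $g$. We list the parameters in the order $\theta=(\mu_1,\mu_2,\pi)$ and put

$$\widetilde\Theta=\{\theta:\mu_1\le\mu_2,\ 0\le\pi\le1\},\qquad \Theta^*=\{\theta:\mu_1<\mu_2,\ \pi\in(0,1)\setminus\{1/2\}\}.$$

Bordes et al. (2006) and Hunter et al. (2007) showed that the true value $\theta^0$ is identifiable when it lies in $\Theta^*$, and both constructed consistent estimators. Butucea and Vandekerkhove (2014) proved asymptotic normality for a third estimator, which minimizes a weighted Fourier contrast over a compact set. Our subject is the estimator of Hunter et al. (2007), which is also the first stage of the log-concave procedure of Balabdaoui and Doss (2018).

### 1.2. The estimator

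Write $\pi_1=\pi$ and $\pi_2=1-\pi$, and define for $\theta\in\mathbb R^3$

$$r_\theta(t)=\sum_{j=1}^2\pi_j\{F(\mu_j+t)+F(\mu_j-t)-1\}.$$

Let $r_{n,\theta}$ be the same expression with the empirical distribution function $\mathbb F_n$ in place of $F$. With $\|\cdot\|$ the norm of $L_2=L_2(\mathbb R)$, the population and empirical criteria are

$$\mathbb D(\theta)=\|r_\theta\|,\qquad \mathbb D_n(\theta)=\|r_{n,\theta}\|.$$

The generalized Hodges–Lehmann estimator minimizes $\mathbb D_n$. We allow $\widehat\theta_n$ to be any random element of $\widetilde\Theta$ such that

$$\mathbb D_n(\widehat\theta_n)\le\inf_{\Theta^*}\mathbb D_n+o_p(n^{-1/2}).\tag{1.2}$$

This includes exact minimizers over $\Theta^*$ or $\widetilde\Theta$. The locations are not restricted to a bounded set.

### 1.3. Problem, earlier work and scope

Theorem 4 of Hunter et al. (2007) gives asymptotic normality of $\widehat\theta_n$ subject to three abstract conditions on a V-process, which are not verified there. The only proof we know under explicit conditions on $g$ is that of Balabdaoui (2017, Theorem 2.7). It starts from the consistency theorem of Hunter et al. (2007). The rate is then derived from VC entropy bounds, maximal inequalities, the second derivatives of $\mathbb D^2$ and a general rate theorem for M-estimators. A functional limit theorem and the argmin theorem complete the argument in a supplement. Our description relies on the main text of that paper.

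We use none of these results. The difference $r_{n,\theta}-r_\theta$ is a combination of translates and reflections of the single function $\mathbb F_n-F$, and these operations preserve the $L_2$ norm. If the criterion is left unsquared, the random error is therefore controlled for all $\theta$ at once by one variance computation.

Several ideas are borrowed.

- Linearizing inside a norm and comparing with the solution of the linearized problem is the classical approach to minimum distance estimation; see Pollard (1980), Millar (1984) and Pakes and Pollard (1989). General theorems of this kind take separation, non-singularity and control of the random remainder as hypotheses. Here we prove these properties, and we also carry out the comparison.
- That $\mathbb D$ vanishes only at $\theta^0$, and stays away from zero outside its neighborhoods, is due to Hunter et al. (2007, Theorems 1 and 2 and Lemma 2). We include a short proof.
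- Cancelling the characteristic function of $G$ near the origin is standard in this model; see Bordes et al. (2006) and Butucea and Vandekerkhove (2014).
- The quadratic part of the limit criterion is written as the integral of a square in Remark 2.9 of Balabdaoui (2017).

### 1.4. Plan of the paper

Section 2 states the results, first for the rate and then for the limit law. Section 3 illustrates the reach of the assumptions. The proofs are in Section 4.

## 2. Large sample behavior of the estimator

We work under one assumption.

**(A)** $\theta^0\in\Theta^*$, $\ \int g^2<\infty$ and $\int|t|\,g(t)\,dt<\infty$.

We abbreviate $p=\pi^0$, $q=1-\pi^0$ and $s=\mu_2^0-\mu_1^0$, so that $p,q,s>0$ and $p\ne q$. The Euclidean norm is denoted by $|\cdot|$.

### 2.1. The $\sqrt n$-rate

Let $\xi_i=\mathbb 1\{X_i\le\cdot\}-F$ and $\mathbb W_n=\sqrt n(\mathbb F_n-F)=n^{-1/2}\sum_{i=1}^n\xi_i$. Then

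$$E\|\mathbb W_n\|^2=\int F(1-F)\le E|X_1|<\infty,\tag{2.1}$$

so $\|\mathbb W_n\|=O_p(1)$. By the definition of $r_{n,\theta}$,

$$r_{n,\theta}=r_\theta+n^{-1/2}S_\theta\mathbb W_n,\qquad\text{where}\quad S_\theta w(t)=\sum_{j=1}^2\pi_j\{w(\mu_j+t)+w(\mu_j-t)\}.\tag{2.2}$$

For $\theta\in\widetilde\Theta$ we have $\|S_\theta w\|\le2\|w\|$, and the triangle inequality gives

$$\sup_{\widetilde\Theta}|\mathbb D_n-\mathbb D|\le 2n^{-1/2}\|\mathbb W_n\|.\tag{2.3}$$

What remains for the rate is deterministic. For $a\in\mathbb R$ set

$$K_a(t)=G(t+a)-G(t-a),\qquad \bar g_a(t)=\tfrac12\{g(t+a)+g(t-a)\}.$$

Let $\ell=(\ell_1,\ell_2,\ell_3)^T$, where

$$\ell_1=2p(pg+q\bar g_s),\qquad \ell_2=2q(qg+p\bar g_s),\qquad \ell_3=-K_s.$$

These functions are even and belong to $L_1\cap L_2$. For $h\in\mathbb R^3$ write $Lh=h^T\ell$.

**Proposition 2.1.** *Under (A), the map $\theta\mapsto r_\theta$ is continuously differentiable from $\mathbb R^3$ to $L_2$. At $\theta^0$ it vanishes and has derivative $L$. Moreover, $L$ is injective.*

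**Proposition 2.2.** *Under (A), there is $c>0$ such that*

$$\mathbb D(\theta)\ge c\min(1,|\theta-\theta^0|)\qquad\text{for all }\theta\in\widetilde\Theta.$$

Together with (2.3), this bound gives existence, consistency and the rate in one step.

**Corollary 2.3.** *Under (A), with probability tending to one $\mathbb D_n$ attains its minimum over $\widetilde\Theta$ at a point of $\Theta^*$. Every estimator satisfying (1.2) has $\sqrt n(\widehat\theta_n-\theta^0)=O_p(1)$.*

### 2.2. The limit distribution

Put $\mathbb B_n=S_{\theta^0}\mathbb W_n$. On the scale $n^{-1/2}$, minimizing $\mathbb D_n$ is asymptotically a linear least squares problem.

**Proposition 2.4.** *Assume (A). If $h_n=O_p(1)$ is a random vector, possibly depending on the data, and $\theta_n=\theta^0+h_n/\sqrt n$, then*

$$\|\sqrt n\,r_{n,\theta_n}-\mathbb B_n-Lh_n\|=o_p(1).$$

Let $\mathbb U$ be a standard Brownian bridge. Since $E\|\mathbb U\circ F\|^2=\int F(1-F)<\infty$, the process $\mathbb B=S_{\theta^0}(\mathbb U\circ F)$ lies in $L_2$ almost surely. Define

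$$\mathbb Q^0(h)=\|\mathbb B+Lh\|^2=h^T\mathbb Ah+h^T\mathbb V+\mathbb C,$$

where

$$\mathbb A=\int\ell\ell^T,\qquad \mathbb V=2\int\ell\,\mathbb B,\qquad \mathbb C=\|\mathbb B\|^2.$$

Written out entry by entry, this is the limit process of Balabdaoui (2017, Theorem 2.6), apart from an evident sign misprint in her constant $\mathbb C$. Finally, define the bounded $\mathbb R^3$-valued function

$$\psi(x)=2p\int_0^{x-\mu_1^0}\ell(t)\,dt+2q\int_0^{x-\mu_2^0}\ell(t)\,dt.$$

**Theorem 2.5.** *Assume (A), and let $\widehat\theta_n$ satisfy (1.2). Then $\mathbb A$ is positive definite, the unique minimizer of $\mathbb Q^0$ is the solution $h^0$ of $\mathbb Ah^0=-\mathbb V/2$, and*

$$\sqrt n(\widehat\theta_n-\theta^0)=\frac1{\sqrt n}\sum_{i=1}^n\mathbb A^{-1}\psi(X_i)+o_p(1)\ \to_d\ h^0.$$

*The law of $h^0$ is $\mathcal N(0,\Sigma)$, with $\Sigma=\mathbb A^{-1}E[\psi(X_1)\psi(X_1)^T]\mathbb A^{-1}$.*

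**Remark 2.6.** Theorem 2.7 of Balabdaoui (2017) assumes, among other things, that $\theta^0\in\Theta^*$ and that $g$ is bounded with a finite fifth absolute moment. These conditions imply (A), so Theorem 2.5 contains that result in full. The further conditions imposed there on $g'$, on changes of monotonicity, and on the integrability of $g^{1/2}$ and $[G(1-G)]^{1/2-\alpha}$ are not needed.

### 2.3. Remarks on the covariance matrix

Hunter et al. (2007) write the limiting covariance as $4J^{-1}\operatorname{Cov}(\Delta(X_1))J^{-1}$. Here $J$ is the Hessian of $\mathbb D^2$ at $\theta^0$, and $\Delta(x)$ is the gradient at $\theta^0$ of the first Hoeffding projection of the V-statistic $\mathbb D_n^2$. Balabdaoui (2017, Section 2.3) leaves open how this expression relates to hers. The two agree.

Indeed, Proposition 2.1 gives $J=2\mathbb A$. Let $m_{\theta,x}$ denote $r_{1,\theta}$ computed from the single observation $x$. The projection is $\int m_{\theta,x}r_\theta-\|r_\theta\|^2$. Since $r_{\theta^0}=0$ and $\theta\mapsto m_{\theta,x}$ is continuous in $L_2$, its gradient at $\theta^0$ is $\int\ell\,m_{\theta^0,x}$. This equals $-\psi(x)$ by (4.5) below. Thus $\Delta=-\psi$, and their expression equals $\Sigma$.

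## 3. The reach of the assumptions: Some examples

Every even log-concave density is bounded and has exponentially decaying tails, so it meets the conditions on $g$ in (A). The following densities meet them too, but fail the earlier hypotheses.

- Student's density with $\nu\in(1,5]$ degrees of freedom has no fifth moment. The case $\nu=2$ appears in the simulations of Hunter et al. (2007).
- The density proportional to $|t|^{-1/4}e^{-|t|}$ is unbounded.

Square integrability cannot be removed from Theorem 2.5 as stated, because $\mathbb A_{11}\ge4p^4\int g^2$. We do not claim that the first moment is necessary, but our proof uses it in (2.1), and so the Cauchy density is not covered.

The theorem concerns a fixed $\theta^0$. It does not affect the numerical finding of Balabdaoui (2017) that the limiting variances can be very large when the components are poorly separated.

## 4. Proofs

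We write $w^*(u)=\int e^{iut}w(t)\,dt$. We use Plancherel's theorem, by which $\|w^*\|$ is a fixed multiple (larger than one) of $\|w\|$, and the continuity of translation in $L_2$.

### 4.1. Existence and the $\sqrt n$-rate

**Proof of Proposition 2.1.** Substituting (1.1) into $r_\theta$ and using $G(a-t)-1=-G(t-a)$ gives

$$r_\theta=\pi q\,K_{\mu_1-\mu_2^0}+\pi p\,K_{\mu_1-\mu_1^0}+(1-\pi)q\,K_{\mu_2-\mu_2^0}+(1-\pi)p\,K_{\mu_2-\mu_1^0}.\tag{4.1}$$

We have $K_a=2\int_0^a\bar g_v\,dv$, and $v\mapsto\bar g_v$ is continuous in $L_2$ because $g\in L_2$. So $a\mapsto K_a$ is continuously differentiable in $L_2$, with derivative $2\bar g_a$. Hence $\theta\mapsto r_\theta$ is continuously differentiable. Using $K_0=0$, $K_{-s}=-K_s$, $\bar g_0=g$ and $\bar g_{-s}=\bar g_s$, we read off from (4.1) that $r_{\theta^0}=0$ and that the partial derivatives at $\theta^0$ are $\ell_1,\ell_2,\ell_3$.

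For injectivity, note that

$$\bar g_a^{\,*}(u)=g^*(u)\cos(au),\qquad K_a^*(u)=2g^*(u)\frac{\sin(au)}u.\tag{4.2}$$

Therefore

$$(Lh)^*(u)=2g^*(u)\Big\{p^2h_1+q^2h_2+pq(h_1+h_2)\cos(su)-h_3\frac{\sin(su)}u\Big\}.$$

Suppose $Lh=0$. Since $g^*$ has no zero near the origin, the expression in braces vanishes there, and hence everywhere by analyticity. Letting $u\to\infty$ shows that $h_1+h_2=0$ and $p^2h_1+q^2h_2=0$, and then $h_3=0$. As $p^2\ne q^2$, we get $h=0$. □

**Proof of Proposition 2.2.**

*Step 1: $\theta^0$ is the only zero of $\mathbb D$ in $\widetilde\Theta$.* Let $r_\theta=0$, and let $T$ be a random variable with law

$$\pi q\,\delta_{\mu_1-\mu_2^0}+\pi p\,\delta_{\mu_1-\mu_1^0}+(1-\pi)q\,\delta_{\mu_2-\mu_2^0}+(1-\pi)p\,\delta_{\mu_2-\mu_1^0}.$$

By (4.1) and (4.2), $E\sin(uT)=0$ for small $u$, and hence for all $u$ by analyticity. So $T$ is symmetric about zero.

If $\pi\in\{0,1\}$ or $\mu_1=\mu_2$, then $T$ has exactly two atoms, with the unequal masses $p$ and $q$. This contradicts symmetry. Otherwise, the first of the four atoms is strictly the smallest and the last is strictly the largest. These two must mirror each other, so $\pi q=(1-\pi)p$, that is, $\pi=p$. The remaining measure $p^2\delta_{\mu_1-\mu_1^0}+q^2\delta_{\mu_2-\mu_2^0}$ is then symmetric about zero. Since $p^2\ne q^2$, both its points are zero, and $\theta=\theta^0$.

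*Step 2: a sequence $\theta_k\in\widetilde\Theta$ with $\mathbb D(\theta_k)\to0$ is bounded.* Suppose not, and pass to a subsequence with $|\theta_k|\to\infty$. Let $\alpha_k$ be a location of $\theta_k$ with weight $\lambda_k\ge1/2$, and let $\beta_k$ be the other location. Then

$$r_{\theta_k}(t-\alpha_k)=\lambda_kF(t)+\lambda_kF(2\alpha_k-t)+(1-\lambda_k)\{F(\beta_k-\alpha_k+t)+F(\beta_k+\alpha_k-t)\}-1.$$

Along a further subsequence, $\lambda_k\to\lambda\ge1/2$ and the three numbers $2\alpha_k$, $\beta_k-\alpha_k$, $\beta_k+\alpha_k$ converge in $[-\infty,\infty]$. At most one of the three limits is finite, since a bound on any two of these numbers would bound $\theta_k$. The displayed function therefore converges pointwise to a function of the form

$$\lambda F(t)+\lambda'F(b\pm t)-C,\qquad \lambda'\ge0,\quad b,C\in\mathbb R.$$

Its $L_2$ norm along the sequence is $\mathbb D(\theta_k)\to0$. By Fatou's lemma and the continuity of $F$, the limit vanishes identically. Letting $t\to\infty$ and $t\to-\infty$ shows that the sign is negative and that $\lambda'=\lambda=C$. Thus $F(t)+F(b-t)=1$ for all $t$. This says that $r_\theta=0$ when $\mu_1=\mu_2=b/2$, contrary to Step 1.

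*Step 3: conclusion.* If the proposition fails, there are $\theta_k\ne\theta^0$ in $\widetilde\Theta$ with

$$\mathbb D(\theta_k)/\min(1,|\theta_k-\theta^0|)\to0.$$

Then $\mathbb D(\theta_k)\to0$, so $\theta_k\to\theta^0$ by Steps 1 and 2 and the continuity of $\mathbb D$. But Proposition 2.1 now gives

$$\liminf_k\frac{\mathbb D(\theta_k)}{|\theta_k-\theta^0|}\ge\min_{|h|=1}\|Lh\|>0,$$

a contradiction. □

**Proof of Corollary 2.3.** Let $\theta\in\widetilde\Theta$ satisfy $\mathbb D_n(\theta)\le\mathbb D_n(\theta^0)+\varepsilon$. Proposition 2.2 and (2.3), applied at $\theta$ and at $\theta^0$, give

$$c\min(1,|\theta-\theta^0|)\le\mathbb D(\theta)\le4n^{-1/2}\|\mathbb W_n\|+\varepsilon.\tag{4.3}$$

By (1.2), this applies to $\widehat\theta_n$ with $\varepsilon=o_p(n^{-1/2})$. The rate follows from (2.1).

For existence, fix a closed ball centered at $\theta^0$ and contained in the open set $\Theta^*$. By (4.3) with $\varepsilon=0$, with probability tending to one this ball contains every $\theta\in\widetilde\Theta$ with $\mathbb D_n(\theta)\le\mathbb D_n(\theta^0)$. The function $\mathbb D_n$ is continuous, by (2.2) and the continuity of translation. It thus has a minimizer over the ball, and on this event that point is a global minimizer. □

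### 4.2. The limit distribution

**Proof of Proposition 2.4.** By (2.2),

$$\sqrt n\,r_{n,\theta_n}-\mathbb B_n-Lh_n=(\sqrt n\,r_{\theta_n}-Lh_n)+(S_{\theta_n}-S_{\theta^0})\mathbb W_n.$$

The first term has norm $o_p(1)$ by Proposition 2.1.

For the second, let $M_\theta(u)=\sum_j\pi_je^{-i\mu_ju}$, so that $(S_\theta w)^*=2\operatorname{Re}(M_\theta w^*)$ for real $w$. If $|\theta-\theta^0|\le\delta\le1$, then

$$|M_\theta(u)-M_{\theta^0}(u)|\le\omega_\delta(u):=2\delta+\min(2,\delta|u|)\le4.$$

Since $E\int|\xi_i|=2\int F(1-F)<\infty$, Fubini's theorem shows that the i.i.d. variables $\xi_i^*(u)$ are centered. Hence $E|\mathbb W_n^*(u)|^2=E|\xi_1^*(u)|^2$. By Plancherel's theorem and (2.1), this is an integrable function of $u$, and

$$E\sup_{|\theta-\theta^0|\le\delta}\|(S_\theta-S_{\theta^0})\mathbb W_n\|^2\le4\int\omega_\delta(u)^2\,E|\xi_1^*(u)|^2\,du.$$

The right side does not depend on $n$, and it tends to zero with $\delta$ by dominated convergence. Since $\theta_n\to\theta^0$ in probability, Markov's inequality completes the proof. □

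**Proof of Theorem 2.5.** We have $h^T\mathbb Ah=\|Lh\|^2$ and $L$ is injective, so $\mathbb A$ is positive definite. For $w\in L_2$ put $Hw=-\mathbb A^{-1}\int\ell w$. Then $w+LHw$ is orthogonal to $\ell_1,\ell_2,\ell_3$, so

$$\|w+Lh\|^2=\|w+LHw\|^2+\|L(h-Hw)\|^2\qquad\text{for all }h\in\mathbb R^3.\tag{4.4}$$

Taking $w=\mathbb B$ shows that $\mathbb Q^0$ has the unique minimizer $h^0=H\mathbb B=-\mathbb A^{-1}\mathbb V/2$.

Let $\widehat h_n=\sqrt n(\widehat\theta_n-\theta^0)$ and $\widetilde h_n=H\mathbb B_n$. Both are $O_p(1)$, the first by Corollary 2.3 and the second because $\|\mathbb B_n\|\le2\|\mathbb W_n\|$. In particular, $\theta^0+\widetilde h_n/\sqrt n\in\Theta^*$ with probability tending to one. By (1.2) and Proposition 2.4, applied to both sequences,

$$\|\mathbb B_n+L\widehat h_n\|\le\|\mathbb B_n+L\widetilde h_n\|+o_p(1).$$

The right side is $O_p(1)$. Squaring and using (4.4) with $w=\mathbb B_n$ therefore gives $\|L(\widehat h_n-\widetilde h_n)\|^2=o_p(1)$. Since $L$ is injective,

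$$\widehat h_n=\widetilde h_n+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^nHS_{\theta^0}\xi_i+o_p(1).$$

It remains to identify the summands. For each $y$ and almost every $t$,

$$\mathbb 1\{y\le t\}+\mathbb 1\{y\le-t\}-1=-\operatorname{sign}(y)\,\mathbb 1\{|t|<|y|\}.$$

As $r_{\theta^0}=0$ and $\ell$ is even, it follows that

$$\int\ell\,S_{\theta^0}\xi_i=\sum_{j=1}^2\pi_j^0\int\ell(t)\big(\mathbb 1\{X_i\le\mu_j^0+t\}+\mathbb 1\{X_i\le\mu_j^0-t\}-1\big)\,dt=-\psi(X_i).\tag{4.5}$$

So $HS_{\theta^0}\xi_i=\mathbb A^{-1}\psi(X_i)$. These vectors are i.i.d. and bounded, and they are centered by Fubini's theorem. The central limit theorem gives $\widehat h_n\to_d\mathcal N(0,\Sigma)$.

Finally, $h^0=HS_{\theta^0}(\mathbb U\circ F)$ is the integral of a centered Gaussian process with bounded continuous paths against a fixed integrable function, so it is a centered Gaussian vector. The processes $\mathbb U\circ F$ and $\xi_1$ have the same covariance function $F(x\wedge y)-F(x)F(y)$. By Fubini's theorem, $h^0$ has the same covariance matrix as $HS_{\theta^0}\xi_1$, namely $\Sigma$. □
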